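# Counting the Crossover Periods Needed to Identify Joint Treatment Effects under Stable Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjustment formulas recover a joint treatment effect from single-treatment experiments, provided that the uncontrolled treatments share no hidden cause with the final outcome. We study what can replace this condition when the same participants pass through all the experiments. In our model, variables are finite and there is no carryover. Each participant has hidden, positive outcome mechanisms that are stable over time and independent across outcomes, and the uncontrolled doses may depend on these mechanisms arbitrarily. We give a necessary and sufficient criterion for a crossover trial to identify the joint effect for all finite outcome domains. The answer depends on the number of dose levels. For a path of $m$ outcomes, each with its own $K$-level treatment, and at most $k$ treatments randomized per period ($k$ dividing $m$), exactly $K^{m/k-1}$ periods are needed. For $k=1$ we find the exact number for every outcome graph. On a path, this number is already necessary for binary outcomes if no experiment records variables downstream of its own outcome.

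## 1. Introduction

Randomizing many treatments at once is often unsafe or impractical. Jung, Tian and Bareinboim (2023a) showed how to estimate a joint effect from *marginal experiments*, each of which randomizes one treatment and leaves the others at their natural doses. Their adjustment criteria require recorded variables to block the back-door paths from the uncontrolled treatments to the final outcome. This is doubtful when participants choose their own doses, as in two hypothetical studies.

**Example 1 (Two treatments).** An inhaled steroid ($X_1$) acts on airway inflammation ($W$). Inflammation and a bronchodilator ($X_2$) act on a weekly symptom score ($Y$). In the bronchodilator experiment, patients who are sensitive to symptoms take more steroid. Sensitivity is unmeasured, so it confounds $X_1$ and $Y$. ■

**Example 2 (A cascade).** A hypnotic ($X_1$) acts on sleep ($W_1$). Sleep and an analgesic ($X_2$) act on pain ($W_2$), and pain and physiotherapy ($X_3$) act on mobility ($Y$). Each uncontrolled treatment may be chosen with knowledge of how the patient responds to all three. ■

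Marginal experiments on separate samples identify neither joint effect. We show that *linking* the experiments, by running them on the same participants, can identify it, and we determine how many periods this takes. The results assume finite variables, no carryover, and positive outcome mechanisms that are stable over time and independent across outcomes (Assumptions 1–3). These assumptions are an alternative to those of Jung et al. (2023a), and neither set implies the other. Our contributions are as follows.

1. In Example 1, two periods identify the joint effect if $X_1$ is binary. If $X_1$ has three levels, two models can agree on all the data while their joint effects differ by almost $2/3$.

2. We give a *dose-balance criterion* that is necessary and sufficient for identification over all finite outcome domains, together with a root-$n$ estimator.

3. We solve the criterion when each outcome has its own treatment. With one treatment randomized per period, the minimum number of periods is a weighted count of the chains of the outcome graph. For $m$ binary treatments it ranges from $m$ to $2^{m-1}$.

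All proofs appear in the appendices.

### 1.1. Related Work

**Identification from Multiple Experiments.** For experiments on separate samples, g-identifiability has a complete graphical characterization (Lee et al., 2019; Kivva et al., 2022), and every g-identifiable effect has a multiply robust estimator (Jung et al., 2023b). The effects studied here are not g-identifiable. Raghavan and Bareinboim (2026) extend completeness to physically realizable counterfactual data. These criteria read only the graph and the list of inputs, which is insufficient in our setting (Theorem 1). Cardinality conditions also occur in proxy methods (Miao et al., 2018), where they restrict the hidden confounder. Ours restrict only the treatments.

**Treatment Combinations.** Saengkyongam and Silva (2020) showed that single-variable interventions do not identify joint effects under unrestricted confounding, and obtained identification under additive Gaussian noise. We impose no functional form.

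**Repeated Measurements.** Imai et al. (2013) use crossover designs to identify mediation effects. Weinstein and Blei (2024) remove unit-level confounding when each unit supplies infinitely many observations. For nonseparable panel models, Chernozhukov et al. (2013) obtain bounds that shrink with the number of periods. We obtain point identification at an exact finite threshold. Conditioning on an event to eliminate an individual effect is an idea from conditional likelihood (Chamberlain, 1980), and our events resemble principal strata (Frangakis & Rubin, 2002). The orthogonality argument in Lemma A.1 is in the spirit of functional differencing (Bonhomme, 2012).

## 2. Preliminaries

**Notations.** Each treatment $X_i\in\mathbf X$ has $K_i\ge2$ doses. The outcomes $W_1,\dots,W_m$ have finite domains of size at least two. They form a directed acyclic graph and are listed in topological order, with $Y=W_m$. We write $pa(j)$, $an(j)$ and $de(j)$ for the indices of the parents, proper ancestors and proper descendants of $W_j$ among the outcomes. The treatments that act directly on $W_j$ form the set $\mathbf P_j\subseteq\mathbf X$. We discard irrelevant variables, so every other outcome is an ancestor of $Y$ and every treatment lies in some $\mathbf P_j$.

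**Crossover Trials.** A *trial* is a list $(\mathbf Z_1,\dots,\mathbf Z_T)$ of subsets of $\mathbf X$, where $\mathbf Z_t$ is randomized in period $t$. A superscript $(t)$ marks the period. A *natural table* $\nu$ gives a dose to every $X_i\notin\mathbf Z_t$ in every period $t$. A *completion* of $\nu$ adds the randomized doses. Unless stated otherwise, every variable is recorded in every period. Participants are independent and identically distributed.

**Structural Causal Models.** A participant has hidden *mechanisms* $a=(a_1,\dots,a_m)$. Here $a_j(\cdot\mid\mathbf b,\mathbf c)$ is the distribution of $W_j$ when its outcome parents equal $\mathbf b$ and $\mathbf P_j=\mathbf c$. We call $(\mathbf b,\mathbf c)$ a *context*. The law of $a$ is the same in all trials.

**Assumption 1 (Stable, independent mechanisms).** *The mechanisms $a_1,\dots,a_m$ are mutually independent. Given $a$ and all doses, the periods are independent, and period $t$ has outcome distribution $\prod_j a_j(w_j\mid\mathbf w_{pa(j)},\mathbf x^{(t)}_{\mathbf P_j})$.*

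**Assumption 2 (Dosing).** *The conditional law of the natural table given $a$ is arbitrary. The randomized doses are uniform, mutually independent, and independent of $(a,\nu)$.*

**Assumption 3 (Positivity).** *Almost surely, all entries of all mechanisms are positive.*

Thus every treatment may be confounded with every other treatment and every outcome. No overlap condition is placed on the natural doses. With $\bar a_j=\mathbb E[a_j]$, the query is

$$P(y\mid do(\mathbf x))=\sum_{\mathbf w:\,w_m=y}\ \prod_{j=1}^m\bar a_j(w_j\mid\mathbf w_{pa(j)},\mathbf x_{\mathbf P_j}).\tag{1}$$

Trials *identify* the query if any two models that satisfy Assumptions 1–3 and induce the same law of the records agree on (1) for all $y$. They identify it *universally* if they do so for all finite outcome domains, with the numbers $K_i$ held fixed.

## 3. Linking Two Experiments

**Task cTTI (Crossover treatment-treatment interaction).** The directed edges are $X_1\to W\to Y\leftarrow X_2$.

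- **Input:** A trial with $T_1$ periods that randomize $X_1$ alone, $T_2$ periods that randomize $X_2$ alone, and any number of observational periods.
- **Query:** $P(y\mid do(x_1,x_2))$.

### 3.1. Identification for cTTI

**Theorem 1 (Threshold for cTTI).** *Under Assumptions 1–3, for any outcome domains, the query is identified if and only if $T_2\ge1$ and $T_1\ge K_1-1$. If $K_1=2$ and period $t$ randomizes $X_t$ for $t=1,2$, then*

$$P(y\mid do(x_1,x_2))=\sum_w P\big(W^{(1)}=w\mid X_1^{(1)}=x_1\big)\,P\big(Y^{(2)}=y\mid X_2^{(2)}=x_2,\ \mathcal E_w\big),\tag{2}$$

*where $\mathcal E_w=\{X_1^{(1)}\ne X_1^{(2)},\ W^{(1)}=W^{(2)}=w\}$.*

Ordinary adjustment conditions on $W^{(2)}=w$. This selects a participant with probability $a_1(w\mid X_1^{(2)})$, which carries information about $a_2$ through the natural dose. The event $\mathcal E_w$ instead has probability $\frac12a_1(w\mid0)\,a_1(w\mid1)$, whichever dose was the natural one. The participants it selects are therefore representative for $a_2$.

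### 3.2. A Counterexample with Three Doses

**Proposition 1 (Size of the failure).** *Let $K_1=3$, let $X_2,W,Y$ be binary, and let the trial have two periods with $T_1=T_2=1$. For every $\gamma<2/3$, two models satisfying Assumptions 1–3 induce the same law of the records, while their values of $\mathbb E[Y\mid do(x_1,x_2)]$ differ by more than $\gamma$.*

## 4. Linking Multiple (≥ 2) Experiments

Section 4.1 treats single-treatment periods. Section 4.2 gives the criterion for arbitrary trials.

### 4.1. Multiple Treatment Interaction

**Task cMTI (Crossover multiple-treatment interaction).** The outcome graph is arbitrary, and $\mathbf P_j=\{X_j\}$ for $j=1,\dots,m$.

- **Input:** A trial in which each period randomizes at most one treatment, and $T_j$ periods randomize $X_j$.
- **Query:** $P(y\mid do(\mathbf x))$.

#### 4.1.1. The Number of Periods

**Definition 1 (Period requirement).** Let $N_m=1$, and for $i=m-1,\dots,1$ let

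$$N_i=(K_i-1)\sum_{j\in de(i)}N_j .$$

A *chain* is a subset of $\{1,\dots,m-1\}$, possibly empty, that is totally ordered by ancestry.

**Theorem 2 (Threshold for cMTI).** *Under Assumptions 1–3, the trial identifies the query universally if and only if $T_i\ge N_i$ for all $i$. The minimum number of periods is*

$$\sum_{i=1}^mN_i=\sum_{\text{chains }C}\ \prod_{i\in C}(K_i-1).\tag{3}$$

If all outcomes act on $Y$ in parallel, (3) equals $1+\sum_{i<m}(K_i-1)$. If they form a path, it equals $K_1K_2\cdots K_{m-1}$. Observational periods never lower the requirement. Sufficiency persists if the natural dose of $X_j$ also responds to $(X_l,W_l)_{l<j}$ in the same period (Appendix B.3).

#### 4.1.2. Small Outcome Domains

The lower bound in Theorem 2 uses outcomes with many values. In the multiple-treatment task of Jung et al. (2023a), the experiment on $X_j$ records the treatments and outcomes only up to index $j$. We call these *upstream records*. With such records, binary outcomes already force the threshold on a large class of graphs.

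**Theorem 3 (Threshold for any outcome domains).** *Consider Task cMTI with upstream records and any fixed outcome domains, under Assumptions 1–3. If the query is identified, then $T_m\ge1$, and every directed path from $W_i$ to $Y$ with $i<m$ satisfies*

$$T_i\ \ge\ (K_i-1)\prod_{W_j\text{ interior to the path}}K_j .$$

*If each set $de(i)$ is totally ordered by ancestry, the query is identified if and only if $T_i\ge N_i$ for all $i$.*

The last condition covers paths, complete acyclic graphs, and trees directed toward $Y$.

### 4.2. Linking Arbitrary Experiments

**Task cgMTI (Generalized cMTI).** The outcome graph and the sets $\mathbf P_j$ are arbitrary.

- **Input:** Finitely many arbitrary trials on separate samples.
- **Query:** $P(y\mid do(\mathbf x))$.

#### 4.2.1. The Dose-Balance Criterion

**Definition 2 (Dose-balance criterion).** Let $\mu=(\mu_1,\dots,\mu_m)$, where $\mu_j$ is a nonempty multiset of values of $\mathbf P_j$. A *balancing of $\nu$ to $\mu$* consists of a completion of $\nu$ and sets of periods $A_1,\dots,A_m$ such that

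1. $A_j\subseteq A_i$ whenever $i\in pa(j)$; and
2. the multiset $\{\mathbf x^{(t)}_{\mathbf P_j}:t\in A_j\}$ equals $\mu_j$ for every $j$.

A trial satisfies the *dose-balance criterion* if there is one $\mu$ to which every natural table can be balanced.

**Definition 3 (Selection events).** Suppose a trial satisfies the criterion, and fix $j$. Permuting dose labels preserves the criterion, so we may choose $\mu$ with $\mathbf x_{\mathbf P_j}\in\mu_j$. For each $\nu$, fix a balancing and a period $\tau_j\in A_j$ in which $\mathbf P_j=\mathbf x_{\mathbf P_j}$. Using the balancing of the participant's own table, let $\mathcal E_j(\mathbf w)$ be the event that the randomized doses equal the chosen completion and that $W_i^{(t)}=w_i$ for all $i\in an(j)$ and $t\in A_i$.

**Theorem 4 (Soundness and completeness).** *Suppose Assumptions 1–3 hold.*

*(a) If some trial satisfies the dose-balance criterion, then for any outcome domains*

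$$P(y\mid do(\mathbf x))=\sum_{\mathbf w:\,w_m=y}\ \prod_{j=1}^mP\big(W_j^{(\tau_j)}=w_j\mid\mathcal E_j(\mathbf w)\big).\tag{4}$$

*(b) Suppose no trial satisfies it, and let $T$ be the length of the longest trial. If each of $W_1,\dots,W_{m-1}$ has at least $mT$ values, the query is not identified. This holds even among models in which every natural table has positive probability given $a$.*

**Corollary 4 (Which experiments are needed).** *Let $\mathcal Z$ be a nonempty family of treatment sets that may be randomized. Under Assumptions 1–3, one-period trials from $\mathcal Z$ identify the query universally if and only if $\mathbf X\in\mathcal Z$. Some trial with periods from $\mathcal Z$ does so if and only if every $\mathbf P_j$ is contained in a member of $\mathcal Z$.*

Linking therefore reduces the experimental burden from all the treatments to those that act directly on a single outcome. The next result gives the exact trade-off between the size of an experiment and the length of the trial.

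**Theorem 5 (Several treatments per period).** *Let the outcomes form the path $W_1\to\dots\to W_m$, with $\mathbf P_j=\{X_j\}$ and $K_j=K$ for all $j$. Let $k$ divide $m$. Under Assumptions 1–3, the shortest trial that randomizes at most $k$ treatments per period and identifies the query universally has exactly $K^{m/k-1}$ periods.*

The lower bounds in Theorems 1, 2, 3 and 5 use only tables in which each treatment has the same natural dose in every period. They remain valid if participants never change their natural doses.

#### 4.2.2. An Estimator for cgMTI

**Definition 4 (Selection estimator).** Let $\hat P$ be obtained from (4) by replacing each conditional distribution with its empirical version. If no participant satisfies the conditioning event, use the uniform distribution.

**Theorem 6 (Error analysis).** *Suppose Assumptions 1–3 hold and a trial with $n$ participants satisfies the dose-balance criterion. Let $q$ be the largest outcome domain size and $p=\min_{j,\mathbf w}P(\mathcal E_j(\mathbf w))$. Then $p>0$ and*

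$$\mathbb E\,d_{TV}\big(\hat P,\ P(\cdot\mid do(\mathbf x))\big)\le m\sqrt{q/(np)} .$$

The estimator needs no model of the natural doses. However, $p$ decreases at least exponentially with the number of randomized doses, so it is practical only for short trials.

## 5. Illustration

The table evaluates Theorem 2 for four treatments.

| Outcome graph | $(N_1,\dots,N_4)$, $K=2$ | Periods, $K=2$ | Periods, $K=3$ |
|---|---|---|---|
| $W_1,W_2,W_3\to Y$ | (1, 1, 1, 1) | 4 | 7 |
| $W_1\to W_2\to Y$ and $W_1\to W_3\to Y$ | (3, 1, 1, 1) | 6 | 15 |
| $W_1\to W_2\to W_3\to Y$ | (4, 2, 1, 1) | 8 | 27 |

By Theorem 5, randomizing two treatments per period lowers the totals in the last row to 2 and 3.

## 6. Conclusions

With stable, independent and positive outcome mechanisms, linked marginal experiments can identify joint effects however the natural doses depend on those mechanisms. The dose-balance criterion says exactly when they do so for all outcome domains, and it yields exact numbers of periods.

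Our lower bounds concern point identification. Except in Proposition 1, they do not measure the remaining ambiguity, and shorter trials may give useful bounds. The general threshold for small outcome domains with complete records remains open, as does the case of dependent mechanisms.

## A. Preliminaries for the Lower Bounds

Fix $\mathbf x$, and call one value of each outcome 1. A period is *on target* if it records $Y$, has $\mathbf P_m=\mathbf x_{\mathbf P_m}$, and has all outcome parents of $Y$ equal to 1. When there are several trials, a natural table has one part for each trial, and a participant uses the part for their own trial.

Let $\Omega$ be the set of all $(a_1,\dots,a_{m-1})$. It is a product of simplices, and we give it the uniform distribution $\Lambda$. Fix a trial, a completion of $\nu$, and values for the recorded outcomes other than $Y$. The probability of these values is the polynomial function

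$$f=\prod_{j<m}f_j,\qquad f_j(a_j)=\prod_t a_j\big(w_j^{(t)}\mid\mathbf w^{(t)}_{pa(j)},\mathbf x^{(t)}_{\mathbf P_j}\big)\tag{A.1}$$

on $\Omega$, where $t$ runs over the periods that record $W_j$. This is valid whenever each period records an initial segment of the outcomes. Let $\mathcal S_\nu$ be the span of all polynomials (A.1) that have at least one on-target period.

**Lemma A.1 (A common polynomial is necessary).** *Let $\mathcal N$ be a nonempty set of natural tables with $\bigcap_{\nu\in\mathcal N}\mathcal S_\nu=\{0\}$. Then two models satisfying Assumptions 1–3 induce the same law of the records and different values of $P(Y=1\mid do(\mathbf x))$. In both, the natural table has support $\mathcal N$ given $a$.*

*Proof.* Let $\mathcal P$ be the span of the constants and all the spaces $\mathcal S_\nu$, with the inner product of $L^2(\Lambda)$. It is finite-dimensional, so the orthogonal complements $\mathcal S_\nu^\perp$, $\nu\in\mathcal N$, sum to $\mathcal P$. Write $1=\sum_{\nu\in\mathcal N}h_\nu$ with $h_\nu\perp\mathcal S_\nu$. The $h_\nu$ are bounded. Hence, for small $\epsilon>0$,

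$$\pi_0(\nu)=\frac1{|\mathcal N|},\qquad \pi_1(\nu)=\frac{1-\epsilon}{|\mathcal N|}+\epsilon\,h_\nu(a_1,\dots,a_{m-1})$$

are positive distributions on $\mathcal N$.

Draw $(a_1,\dots,a_{m-1})$ from $\Lambda$. Independently draw $U\in\{0,1\}$ with $P(U=0)=(1-\epsilon)P(U=1)$, and then draw $\nu$ from $\pi_U$. In the model $\mathcal M_\pm$, the probability of $Y=1$ is $\frac12\pm\frac14(2U-1)$ in the on-target context and $\frac12$ in every other context. The remaining mass is spread evenly over the other values of $Y$. Since $a_m$ is a function of $U$, the mechanisms are independent, and they are positive almost surely.

Condition on $\nu$, the randomized doses, and the recorded outcomes other than $Y$. If no period is on target, the recorded values of $Y$ have the same law in both models. Otherwise $f\in\mathcal S_\nu$, so

$$P(U=1)\,\mathbb E_\Lambda[\pi_1(\nu)f]=P(U=1)\frac{1-\epsilon}{|\mathcal N|}\mathbb E_\Lambda[f]=P(U=0)\,\mathbb E_\Lambda[\pi_0(\nu)f].$$

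Thus $U$ is conditionally a fair coin. Changing the sign of the model exchanges the two values of $U$ in the mechanism of $Y$, so the records again have the same law.

Finally, let $\beta>0$ be the probability under $do(\mathbf x)$ that all outcome parents of $Y$ equal 1. Then $P(Y=1\mid do(\mathbf x))=\frac12\pm\frac{\beta\epsilon}{4(2-\epsilon)}$. □

**Lemma A.2 (A common polynomial yields a balancing).** *Suppose records are complete, all trials have at most $T$ periods, and each of $W_1,\dots,W_{m-1}$ has at least $mT$ values. If $\bigcap_{\nu\in\mathcal N}\mathcal S_\nu\neq\{0\}$, there is one $\mu$ such that every $\nu\in\mathcal N$ can be balanced to $\mu$ in at least one trial.*

*Proof.* Take a nonzero $g$ in the intersection. It has degree at most $T$ in each $a_j$. For $j=m-1,\dots,1$ we choose a value $o_j$ and a monomial $M_j$ of degree at most $T$, as follows.

Choose a value $o_j\neq1$ of $W_j$ that is not the $W_j$-coordinate of any context occurring in $M_{j+1},\dots,M_{m-1}$. This excludes at most $1+(m-2)T<mT$ values. Use the entries $a_j(w\mid\mathbf b,\mathbf c)$ with $w\ne o_j$ as free variables, so that

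$$a_j(o_j\mid\mathbf b,\mathbf c)=1-\sum_{w\ne o_j}a_j(w\mid\mathbf b,\mathbf c).$$

Choose a monomial $M_j$ in these variables whose coefficient in the current polynomial is nonzero. Replace the current polynomial by that coefficient. Let $L_j$ denote this linear operation.

At the end, $L_1\cdots L_{m-1}g\ne0$. For $j<m$, let $\mu_j$ be the multiset of the dose vectors $\mathbf c$ of the variables in $M_j$. Let $\mu_m=\{\mathbf x_{\mathbf P_m}\}$. These choices do not depend on $\nu$.

Fix $\nu\in\mathcal N$. Since $g\in\mathcal S_\nu$, some generator $f$ of $\mathcal S_\nu$ has $L_jf_j\ne0$ for every $j<m$. We use the trial and completion of this generator.

The factor of $f_j$ for period $t$ is a single variable if $w_j^{(t)}\ne o_j$. Otherwise it is 1 minus a sum of variables. In both cases the variables carry the context of period $t$. Since $M_j$ occurs in $f_j$, it arises by taking a variable from the periods in some set $A_j$ and the constant 1 from the rest. Consequently:

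- $A_j$ contains every $t$ with $w_j^{(t)}\ne o_j$;
- the contexts of the periods in $A_j$ are those of $M_j$, with multiplicity.

Let $A_m$ consist of one on-target period. Then condition 2 of Definition 2 holds.

Now let $t\in A_j$ and $i\in pa(j)$. The value $w_i^{(t)}$ occurs in a context of $M_j$, or equals 1 if $j=m$. Hence $w_i^{(t)}\ne o_i$, and so $t\in A_i$. This proves condition 1. It also gives $A_m\subseteq A_j$ for all $j$, so every $\mu_j$ is nonempty. □

## B. Proofs

### B.1. Proof of Theorem 4

(a) Fix $j$ and $\mathbf w$. Let $R$ be the number of possible assignments of the randomized doses. By condition 1 of Definition 2, the outcomes that $\mathcal E_j(\mathbf w)\cap\{W_j^{(\tau_j)}=w_j\}$ constrains in any one period form a set closed under taking parents. The other outcomes sum out. Condition 2 then gives

$$P\big(\mathcal E_j(\mathbf w),\,W_j^{(\tau_j)}=w_j\mid a,\nu\big)=\frac1R\Big[\prod_{i\in an(j)}\prod_{\mathbf c\in\mu_i}a_i(w_i\mid\mathbf w_{pa(i)},\mathbf c)\Big]\,a_j(w_j\mid\mathbf w_{pa(j)},\mathbf x_{\mathbf P_j}).\tag{B.1}$$

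The right side does not involve $\nu$. The bracket is positive and independent of $a_j$. Taking expectations and normalizing over $w_j$ shows that $P(\mathcal E_j(\mathbf w))>0$ and

$$P\big(W_j^{(\tau_j)}=w_j\mid\mathcal E_j(\mathbf w)\big)=\bar a_j(w_j\mid\mathbf w_{pa(j)},\mathbf x_{\mathbf P_j}).$$

Substituting into (1) gives (4).

(b) Let $\mathcal N$ contain all tables, and suppose $\bigcap_\nu\mathcal S_\nu\ne\{0\}$. Take $\mu$ from Lemma A.2. Each trial has a table that cannot be balanced to $\mu$. The table made of these parts contradicts Lemma A.2. So the intersection is zero, and Lemma A.1 applies. □

### B.2. Proof of Corollary 4

In a one-period trial every $A_j$ equals $\{1\}$. The doses of every $\mathbf P_j$ can then be made independent of $\nu$ exactly when all treatments are randomized.

Suppose a trial satisfies the criterion, and take $\mathbf c\in\mu_j$. Choose natural doses that differ from $\mathbf c$ in every coordinate and every period. A period that realizes $\mathbf c$ must randomize all of $\mathbf P_j$.

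Conversely, start with one period that randomizes a superset of $\mathbf P_m$, and let it form $A_m$. For $j=m-1,\dots,1$, suppose $r$ periods exist and $\mathbf P_j$ has $d$ values. Add $(d-1)r$ periods that randomize a superset of $\mathbf P_j$, and let $A_j$ contain all the periods so far. Whatever the doses in the old periods, the new doses can be chosen so that each value of $\mathbf P_j$ occurs exactly $r$ times in $A_j$. Theorem 4 completes the proof. □

### B.3. Proof of Theorem 2

By Theorem 4, it suffices to decide the dose-balance criterion.

*Sufficiency.* Choose a set $B_i$ of $N_i$ periods that randomize $X_i$, and put $A_i=B_i\cup\bigcup_{j\in de(i)}B_j$. Condition 1 holds. Let $\mu_m=\{x_m\}$. For $i<m$, let $r_i=\sum_{j\in de(i)}N_j$, and let $\mu_i$ contain each dose $r_i$ times. The set $A_i\setminus B_i$ has $r_i$ periods, so no dose of $X_i$ occurs there more than $r_i$ times. The $(K_i-1)r_i$ periods of $B_i$ supply the missing doses.

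Give any remaining randomized doses fixed values. The resulting selection events use only upstream records. Moreover, the completion for $X_i$ depends only on the natural doses of $X_i$.

If natural doses respond to earlier variables of the same period, generate all periods together in the order $X_1,W_1,X_2,W_2,\dots$. At each stage the randomized doses match the completion with a constant conditional probability. So (B.1) still holds given $a$ alone.

*Necessity.* Given $\mu$, let $v_i$ be a dose of least multiplicity in $\mu_i$, possibly zero. Balance the table whose natural dose of $X_i$ is always $v_i$, and put $B_i=\{t\in A_i:x_i^{(t)}\ne v_i\}$. Every period in $B_i$ randomizes $X_i$, and the choice of $v_i$ gives

$$|B_i|\ge(K_i-1)\,|A_i\setminus B_i|.\tag{B.2}$$

Since $A_i$ is nonempty, so is $B_i$. The sets $B_i$ are disjoint, and $B_j\subseteq A_j\subseteq A_i$ for $j\in de(i)$. Therefore $|B_i|\ge(K_i-1)\sum_{j\in de(i)}|B_j|$. Downward induction gives $T_i\ge|B_i|\ge N_i$.

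*The total.* By induction, for $i<m$ the number $N_i$ is the sum of $\prod_{j\in C}(K_j-1)$ over the chains $C$ with least element $i$. The empty chain accounts for $N_m$. □

### B.4. Proof of Theorem 5

*Upper bound.* Divide the path into $m/k$ consecutive blocks of size $k$. Give the last block one period that randomizes its treatments, with singleton multisets. Move upstream one block at a time. If $r$ periods exist, add $(K-1)r$ periods that randomize the next block, and let $A_j$ contain all the periods so far for each $j$ in that block. For each such $j$, the new doses can make every level of $X_j$ occur exactly $r$ times. The total is $K^{m/k-1}$.

*Lower bound.* Let a trial with $T$ periods satisfy the criterion. Define $v_j$ and $B_j$ as in the necessity part of B.3. By (B.2), $|B_j|\ge(1-1/K)|A_j|>0$. Each period belongs to at most $k$ of the sets $B_j$, and $A_1\supseteq\dots\supseteq A_m$.

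Put $S_j=\sum_{l\ge j}|B_l|$. A period that belongs to $e\ge1$ of the sets $B_j,\dots,B_m$ lies in some $A_l$ with $l\ge j+e-1$. It therefore lies in each of $A_j,\dots,A_{j+e-1}$. Since $e\le k$, for $j\le m-k$ we obtain

$$S_j\le\sum_{l=j}^{j+k-1}|A_l|\le\frac K{K-1}(S_j-S_{j+k}).$$

Thus $S_j\ge KS_{j+k}$, and $kT\ge S_1\ge K^{m/k-1}S_{m-k+1}\ge kK^{m/k-1}$. □

### B.5. Proof of Theorem 3

*Reduction.* It suffices to treat the chosen path alone, with binary outcomes. To extend a counterexample, make all off-path outcomes and natural doses independent uniform noise. Split the value 0 of each path outcome uniformly among its values other than 1, and let its child ignore the split. A period that randomizes an off-path treatment acts as an observational period that records an initial segment of the path.

Relabel the path as $W_1\to\dots\to W_m$, and suppose the query is identified. By Lemma A.1, some $g\ne0$ belongs to $\mathcal S_\nu$ for every table with constant natural doses $(v_1,\dots,v_m)$. Taking $v_m\ne x_m$ shows that $T_m\ge1$. Assume from now on that $m\ge2$.

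Write $z_{j,b,c}=a_j(1\mid b,c)$ for $2\le j<m$, and $z_{1,c}=a_1(1\mid c)$. Let $I_{j,c,1}$ be the ideal generated by the level-$j$ variables with dose $c$. Let $I_{j,c,0}$ be the ideal generated by their complements $1-z$. The polynomial $g$ has three properties.

**(i)** *For every dose $c$, $g\in I_{m-1,c,1}$.* Take $v_{m-1}=c$ and $v_m\ne x_m$. An on-target period then randomizes $X_m$, so it has $X_{m-1}=c$ and $W_{m-1}=1$.

**(ii)** *For $2\le j<m$ and all $b,c,d$, the part of $g$ of total degree $d$ in the variables $(z_{j,b,c'})_{c'}$ lies in $I_{j-1,c,b}^{\,d}$.* Take $v_{j-1}=c$. If a generator has such a part, at least $d$ of its periods record $W_j$ and have $W_{j-1}=b$. With upstream records, none of these periods randomizes $X_{j-1}$. Each therefore contributes a factor from $I_{j-1,c,b}$.

**(iii)** *For every dose $c$, $g$ has total degree at most $T_1$ in $(z_{1,c'})_{c'\ne c}$.* Take $v_1=c$.

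*A degree inequality.* Let a nonzero polynomial $u(s,s')$ have degrees $d_0$ in $s$ and $d_1$ in $s'$. If it vanishes to order $r_1$ at $(0,0)$ and to order $r_0$ at $(1,1)$, then

$$d_0+d_1\ge r_0+r_1.\tag{B.3}$$

To see this, expand $u$ in the basis $s^\alpha(1-s)^{d_0-\alpha}\,s'^{\beta}(1-s')^{d_1-\beta}$. Over the terms present, the order at $(0,0)$ is the least value of $\alpha+\beta$. The order at $(1,1)$ is the least value of $d_0+d_1-\alpha-\beta$.

*Induction.* For $j=m-1,\dots,1$ we construct a nonzero polynomial $g_j$ in the variables of levels at most $j$. It satisfies (ii) for these levels, satisfies (iii), and lies in

$$I_{j,c,0}^{\,r_0}\cap I_{j,c,1}^{\,r_1}\ \text{ for all }c,\qquad\text{for some }r_0,r_1\text{ with }r_0+r_1\ge\prod_{j<l<m}K_l.\tag{B.4}$$

By (i), we may start with $g_{m-1}=g$ and $(r_0,r_1)=(0,1)$.

Let $j\ge2$. Let $\mathcal U$ be the space of bivariate polynomials of degree at most $\deg g$ that vanish to order $r_1$ at $(0,0)$ and $r_0$ at $(1,1)$. Write $\deg_0$ and $\deg_1$ for the degrees in the two variables. Any two filtrations of a finite-dimensional space have a common adapted basis. So $\mathcal U$ has a basis in which every subspace $\{u\in\mathcal U:\deg_bu<d\}$ is spanned by basis elements.

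By (B.4), $g_j$ is a linear combination of the products $\prod_cu_c(z_{j,0,c},z_{j,1,c})$ of basis elements, with coefficients that are polynomials in the lower levels. Choose a product with a nonzero coefficient, and call that coefficient $g_{j-1}$. Put $r'_b=\sum_c\deg_bu_c$. By (B.3), $r'_0+r'_1\ge K_j(r_0+r_1)$.

Fix $b$. The coordinate functional of $u_c$ vanishes on the elements of $\mathcal U$ with smaller $\deg_b$. Extend it to a functional that vanishes on all bivariate polynomials with smaller $\deg_b$. The tensor product of these extensions over $c$ maps $g_j$ to $g_{j-1}$. It annihilates every monomial of total degree less than $r'_b$ in $(z_{j,b,c})_c$. Property (ii) therefore gives $g_{j-1}\in I_{j-1,c,b}^{\,r'_b}$ for every dose $c$ of $X_{j-1}$.

This functional acts only on level $j$, so it preserves (iii) and the instances of (ii) at lower levels. This completes the induction.

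*Conclusion.* By (B.4), $g_1$ is divisible by $\prod_cz_{1,c}^{r_1}(1-z_{1,c})^{r_0}$. Property (iii) gives

$$T_1\ge(K_1-1)(r_0+r_1)\ge(K_1-1)\prod_{1<l<m}K_l.$$

In the original graph, if $de(i)$ is totally ordered, one directed path from $W_i$ visits all of it. The bound for that path equals $N_i$. Sufficiency with upstream records was shown in B.3. □

### B.6. Proof of Theorem 1 and Proposition 1

*Theorem 1.* Sufficiency is Theorem 2 with $m=2$. Necessity follows from B.5, because upstream records were used only in property (ii), which is vacuous for $m=2$.

For (2), given $(a,\nu)$, the event $\mathcal E_w\cap\{X_2^{(2)}=x_2,\,Y^{(2)}=y\}$ has probability

$$\frac1{2K_2}\,a_1(w\mid0)\,a_1(w\mid1)\,a_2(y\mid w,x_2).$$

So the second factor in (2) is $\bar a_2(y\mid w,x_2)$. The first is $\bar a_1(w\mid x_1)$ by randomization. □

*Proposition 1.* Fix $0<l<c<h<1$ and put $s=l+c+h$. Let $z_v=a_1(1\mid v)$, and let $(z_0,z_1,z_2)$ be a uniformly random permutation of $(l,c,h)$. Define $\rho\in(0,1)$ and $\delta$ by

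$$\rho\,h(h-c)=(1-\rho)\,l(c-l),\qquad\delta=\rho h+(1-\rho)l.$$

Then $\rho h^2+(1-\rho)l^2=c\delta$. Independently draw $U\in\{0,1\}$ with $P(U=1)=c/(c+\delta)$.

Let $V$ be the natural dose of $X_1$ in the period that randomizes $X_2$, which we call period 2. If $U=0$, then $V$ is the dose with $z_V=c$. If $U=1$, it is the dose with $z_V=h$ with probability $\rho$, and the dose with $z_V=l$ otherwise. The natural dose of $X_2$ always differs from $x_2$, so period 1 is never on target.

Put $\kappa=c\delta/(3(c+\delta))$. For both values of $u$ and all $v'\ne v$, the expectations of $z_v$, $z_v^2$ and $z_vz_{v'}$ restricted to the event $\{U=u,V=v\}$ are

$$\kappa,\qquad c\kappa,\qquad\tfrac12(s-c)\kappa.$$

The third follows from the first two by symmetry and $z_0+z_1+z_2=s$. Hence $U$ is a fair coin given the doses, $W^{(1)}$, and $W^{(2)}=1$.

For $0<\theta<\frac12$, let $P(Y=1)=\frac12\pm\theta(2U-1)$ when $(W,X_2)=(1,x_2)$, and let it be $\frac12$ otherwise. As in Lemma A.1, the two signs give the same law of the records. Their joint effects differ by

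$$2\theta\cdot\frac{c-\delta}{c+\delta}\cdot\frac s3 .$$

Take $(l,c,h)=(\varepsilon^2,1-2\varepsilon,1-\varepsilon)$ with $\varepsilon\to0$. Then $\rho,\delta\to0$ and $s\to2$. Letting $\theta\to\frac12$, the difference tends to $2/3$. □

### B.7. Proof of Theorem 6

That $p>0$ was shown in B.1. Replace the factors of (4) one at a time, keeping the true factors upstream of the one being replaced. This bounds the total variation error by

$$\sum_{j=1}^m\mathbb E_{\mathbf w\sim P(\cdot\mid do(\mathbf x))}\,\Delta_j(\mathbf w),$$

where $\Delta_j(\mathbf w)$ is the total variation error of the $j$th empirical conditional distribution.

Let $S$ be the number of participants in $\mathcal E_j(\mathbf w)$. If $S\ge1$, the Cauchy–Schwarz inequality gives $\mathbb E[\Delta_j(\mathbf w)\mid S]\le\frac12\sqrt{q/S}$. If $S=0$, the error is at most 1. Both bounds are at most $\sqrt{q/(S+1)}$.

The count $S$ is binomial with success probability at least $p$, so $\mathbb E[1/(S+1)]\le1/(np)$. Jensen's inequality gives $\mathbb E\,\Delta_j(\mathbf w)\le\sqrt{q/(np)}$, and summing over $j$ completes the proof. □
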